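# On the Limits of Early Termination for Age of Information in Gated Tree-Based Random Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munari and Stefanović showed that a fixed deadline on contention can lower the average age of information (AoI) of the gated Capetanakis algorithm. We ask what is achievable when the receiver may end contention by an arbitrary rule. We keep their model (fair binary splitting, Bernoulli traffic, unresolved packets dropped) and let the number of users $U$ grow at a fixed aggregate generation rate $\lambda$. For every $\lambda$, the minimum AoI is $(1+o(1))U/S(\lambda)$, where $S(\lambda)$ is the optimal throughput of a Poisson stopping problem. No rule goes below $(7/3-o(1))U$ at any load. At $\lambda=1$, an explicit rule goes below $2.46\,U$, whereas every deadline gives at least $(5/2-o(1))U$. If packets may also be discarded at random before contention, we determine the best constant over all loads exactly. It is about $2.20$.

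## I. Introduction

Age of information measures how outdated a receiver's knowledge of a source is [5]. In large sensor networks it depends heavily on how collisions are handled. Tree algorithms [2]–[4] resolve every collision completely, but new readings must wait while they do so. This raises the question of when a resolution should be abandoned.

AoI has been characterized for slotted ALOHA [6] and for irregular repetition slotted ALOHA [7]. Both formulas contain the ratio of population size to throughput. Chen et al. [8] gave general lower bounds and showed that users who act on their own age can beat this ratio. Recent schemes of that kind even settle into collision-free schedules [9]. Adaptive termination criteria have been studied for frameless ALOHA [11], [12], and the AoI of tree algorithms with generate-at-will traffic in [10].

The closest work is that of Munari and Stefanović [1]. They analyze the gated Capetanakis algorithm under exogenous traffic, truncate each contention at a deadline, and optimize the deadline numerically. This leaves open whether deadlines are the best termination rules, and how far any rule can go.

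We address both questions for large populations at fixed load. We show that minimizing AoI reduces to maximizing throughput, even if the receiver uses all ages and contention periods are arbitrarily long. We then place the best normalized AoI over all rules and loads between $7/3$ and $2.46$. The upper bound comes from a rule that deliberately sacrifices the packets accumulated during a long contention. At unit load, this rule strictly beats every deadline. When random discarding before contention is also allowed, our bounds on the best constant coincide.

Two classical ideas are used. One is Gallager's observation that a collision in one half of an interval restores the prior distribution of the other half [13]. The other is dynamic programming for splitting algorithms, as in Mosely and Humblet [14].

## II. System Model

We follow [1]. There are $U$ users on a slotted collision channel with immediate idle/singleton/collision feedback. In each slot, each user independently generates a time-stamped packet with probability $\rho=\lambda/U$. The load $\lambda>0$ is fixed.

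Time is divided into contention resolution intervals (CRIs). A user contends, with its latest packet, if it generated one during the preceding CRI. After a CRI of $\ell$ slots, this has probability $\Gamma_\ell=1-(1-\rho)^\ell$.

We represent the fair coin flips of each contender by an independent uniform label in $[0,1)$. All contenders transmit in the first slot. After a collision, the interval involved is halved, and the left half is resolved before the right one.

A *termination rule* may end a CRI after any slot, in which case the unresolved packets are dropped. The rule may be randomized and may depend on $U$, on $\lambda$, and on everything the receiver has seen, including identities and time stamps. The scheme of [1] is the *deadline* rule, which stops after $L_m$ slots. In a variant with *admission control*, the receiver also announces a probability $\pi$ before each CRI. Each user with a packet independently joins with probability $\pi$, and otherwise discards it.

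Let $\delta_i(t)$ be $t$ minus the time stamp of the latest packet received from user $i$, with $\delta_i(0)=0$. The average AoI is
$$\Delta=\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E[\bar\delta(v)]\,dv,\qquad \bar\delta=\frac1U\sum_i\delta_i .$$
Its infimum over all rules is $\Delta^*$, or $\Delta^*_{\rm a}$ with admission control.

In the *Poisson model*, a CRI following one of length $\ell$ has a Poisson number of contenders with mean $\lambda\ell$. A *cycle* is a feedback-based rule that starts from $\ell=1$ and runs until it completes a one-slot CRI, which must happen within a bounded number of slots. If it delivers $K_c$ packets in $L_c$ slots, we set
$$S(\lambda)=\sup_{\rm cycles}\frac{\mathbb E[K_c]}{\mathbb E[L_c]}.$$
A rule with unbounded $L_c$ of finite mean can be *capped*: after $m$ slots, end the current CRI and append a one-slot CRI. The ratio of the capped rule converges to the original one as $m\to\infty$.

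*Notation:* Let $p_n(x)=e^{-x}x^n/n!$, and let $\mathbb E_x$ refer to one CRI with Poisson($x$) contenders. $K_t$ counts the deliveries in its first $t$ slots. A stopping time $\tau\ge1$ is determined by the feedback and never exceeds the untruncated CRI length. The mean of that length is $\Lambda(x)$, and $c_0=\limsup_{x\to\infty}x/\Lambda(x)$. It is known that $c_0\approx0.3466$ [3], [4]; we only need $c_0<0.35$.

## III. Preliminaries

We first relate AoI to the number of deliveries.

**Lemma 1.** *Consider any rule, with or without admission control. Fix $\theta>0$ and integers $T\ge H\ge1$. Let $N(s,T)$ count the deliveries in $(s,T]$. Let $Z$ be the maximum of $N(s,T)-\theta(T-s)$ over $s=T$ and all CRI starting times $s\in[T-H,T)$. Then*
$$\mathbb E[\bar\delta(T)]\ge\frac{U-\mathbb E[Z]}{\theta+U/H}-\frac{H^{3/2}}{2U}.$$

*Proof.* Let $R_s$ be the fraction of users with no delivery by time $T$ from a CRI starting in $[s,T)$. Such users have age at least $T-s+1$. Hence $\bar\delta(T)\ge\sum_{s=T-H+1}^TR_s$.

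Let $\kappa_s$ count the deliveries by time $T$ in the CRI starting at $s$, with $\kappa_s=0$ if none starts there. Put $W_s=\prod_{r=s}^{T-1}(1-\kappa_r/U)$. Fix $s$ and follow $R_s$ and $W_s$ as the slots unfold.

The contenders and labels of a CRI are i.i.d. across users, given the receiver's earlier observations. So if $k$ users have been decoded in the current CRI, the next decoded user is uniform among the other $U-k$. This delivery multiplies $W_s$ by $1-1/(U-k)$. It multiplies $R_s$ by the same factor, up to a centered error of variance at most $1/(4U^2)$. Therefore $\mathbb E[(R_s-W_s)^2]\le H/(4U^2)$. With $\Sigma=\sum_{s=T-H+1}^TW_s$, we get
$$\mathbb E[\bar\delta(T)]\ge\mathbb E[\Sigma]-H^{3/2}/(2U).$$

The sequence $W_s$ is nondecreasing and lies in $[0,1]$. Telescoping and summation by parts give
$$U(1-W_{T-H})=\sum_{s=T-H}^{T-1}W_{s+1}\kappa_s\le\theta\Sigma+Z .$$
The claim follows because $W_{T-H}\le\Sigma/H$. ∎

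Each pair of contenders separates after a geometric number of splits. The untruncated length of a CRI with $n$ contenders thus has $k$-th moment $O(1+n^{2k})$. For long CRIs we also need a bound that is uniform in $n$.

**Lemma 2.** *For $\theta>c_0$, let $Y_\theta=\max_{t\ge0}(K_t-\theta t)$ over an untruncated CRI. There are $C,\sigma>0$ such that $\mathsf P(Y_\theta>r)\le Ce^{-\sigma r}$ for all $r\ge0$ and every number $n$ of contenders.*

*Proof.* Choose $x_0\ge1$ such that $\theta(\Lambda(y)-1)>y$ for all $y\ge x_0$. If $n<2x_0$, then $Y_\theta<2x_0$. Otherwise, divide $[0,1)$ into $2^d$ equal cells, where $y=n2^{-d}\in[x_0,2x_0)$.

Let $\nu_i$ count the labels in cell $i$, and let $B_i$ count the slots spent on its proper subintervals. Considering the cell of the latest delivery shows that
$$Y_\theta\le\max_jX_j,\qquad X_j=\nu_j+\sum_{i<j}(\nu_i-\theta B_i).$$

Suppose first that the number of contenders is Poisson($n$). The cells are then i.i.d., and $\mathbb E[\nu_i-\theta B_i]<0$. By compactness, there are $\sigma>0$ and $\eta<1$ with $\mathbb E[e^{\sigma(\nu_i-\theta B_i)}]\le\eta$ for all $y\in[x_0,2x_0]$. Thus $\mathsf P(X_j>r)=O(\eta^je^{-\sigma r})$.

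Conditioning on a total of $n$ multiplies this probability by at most $\max_kp_k(n-jy)/p_n(n)$. This factor is $O(1)$ for $j\le2^{d-1}$, and $O(\sqrt n)=O(\sqrt j)$ otherwise. Summing over $j$ completes the proof. ∎

The next lemma turns the usual average-reward optimality inequality [16] into a bound on AoI.

**Lemma 3.** *Let $\theta>c_0$. Suppose a bounded sequence $(b_\ell)$ satisfies*
$$\mathbb E_{\lambda\ell}[K_\tau-\theta\tau+b_\tau]\le b_\ell\tag{1}$$
*for all $\ell\ge1$ and all bounded $\tau$. Then $\liminf_U\Delta^*/U\ge1/\theta$. If $\mathbb E_x[K_\tau-\theta\tau]\le0$ for all $x>0$ and all bounded $\tau$, the same conclusion holds for $\Delta^*_{\rm a}$.*

*Proof.* For the second claim, take $b=0$. Let $B=\sup|b_\ell|$, and fix $\varepsilon>0$ and $\theta'\in(c_0,\theta)$.

Consider a CRI of the finite system following one of length $\ell$. Condition on the past, on the receiver's randomness, and on the identities and time stamps that successive singletons would reveal. Given the past, the latter can be drawn independently of the number of contenders and their labels. The rule then becomes a stopping time $\tau$. The number of contenders is binomial with mean $\mu=U\pi\Gamma_\ell$, where $\pi=1$ without admission control. Put
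$$\xi=K_\tau-\theta\tau+b_\tau-b_\ell .$$

*Large $\mu$.* By Lemma 2, choose $m\ge5$ such that $\mathbb E[(Y_{\theta'}+2B-(\theta-\theta')m)^+]\le\varepsilon$ for every number of contenders. The event $\tau>m$ then contributes at most $\varepsilon$ to $\mathbb E[\xi^+]$.

As $\mu\to\infty$, the first $m$ slots are all collisions with probability tending to one. This holds uniformly in $U$, and also under $\mathbb E_{\lambda\ell}$, since $\lambda\ell\ge\mu$. If $\tau$ stops at $t\le m$ on this path, applying (1) to $\tau\wedge m$ shows that $-\theta t+b_t-b_\ell\le\varepsilon$ for large $\mu$. Off this path, use $\xi\le Y_\theta+2B$ and Cauchy–Schwarz. We obtain a constant $\mu_0$ such that $\mathbb E[\xi^+]\le3\varepsilon$ whenever $\mu>\mu_0$.

*Bounded $\mu$.* For $\mu\le\mu_0$, the binomial and Poisson($\mu$) laws differ by $o(1)$ in the $\ell^1$ norm with weights $1+n^2$. Without admission control, $\ell$ is bounded and $\mu-\lambda\ell\to0$. The hypothesis extends to unbounded $\tau$ by dominated convergence. Hence $\mathbb E[\xi]\le3\varepsilon$ for large $U$, uniformly over rules.

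Define $\tilde\xi=\xi^+$ in the first case and $\tilde\xi=\xi$ in the second. Its conditional mean is at most $3\varepsilon$, and its conditional second moment is bounded independently of $U$.

At most $H$ CRIs start in the window of Lemma 1. The $b$ terms telescope, so $Z$ is at most the sum of $2B$, the largest sum of consecutive $\tilde\xi$ values, and the largest $Y_\theta$ among these CRIs. Doob's inequality and Lemma 2 give $\mathbb E[Z]\le3\varepsilon H+O(\sqrt H)$, uniformly in $T$. Taking $H=MU$ in Lemma 1 yields the asymptotic lower bound
$$\frac{1-3\varepsilon M}{\theta+1/M}$$
on $\Delta/U$, uniformly over rules. Let $\varepsilon\to0$ and then $M\to\infty$. ∎

**Remark 1.** The proof uses (1) only for lengths $\ell$ that occur, and for truncations $\tau\wedge m$, $m\ge5$, of the stopping times in use. It therefore also applies to families of deadlines.

**Lemma 4.** *Repeating a fixed cycle in the finite system gives $\limsup_U\Delta/U\le\mathbb E[K_c]^{-1}\mathbb E[L_c]$, with both expectations taken in the Poisson model.*

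*Proof.* The repetitions are i.i.d. and have bounded length. Their feedback law converges to the Poisson one. The probability that some user generates twice within a bounded period is $O(1/U)$. By symmetry, a given user is thus served in a repetition with probability $(\mathbb E[K_c]+o(1))/U$.

The time $V$ between the ends of two consecutive repetitions serving this user is a geometric sum. It satisfies $\mathbb E[V]\sim U\mathbb E[L_c]/\mathbb E[K_c]$ and $\mathbb E[V^2]\sim2\mathbb E[V]^2$. The user's age is bounded at these instants, so $\Delta\le O(1)+\mathbb E[V^2]/(2\mathbb E[V])$. ∎

### A. A potential for the splitting tree

Consider one CRI in the Poisson model. A *group* consists of the contenders in a dyadic interval, and its *mean* is its prior expected size. When a left half collides, we call the right half *fresh*. Given the feedback, a fresh group keeps its prior Poisson law until it transmits [13].

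After each slot, all pending groups are fresh except at most one, the *head*. The head is *collided* if it has just collided. It is *waiting* if its left sibling has just produced an idle or singleton slot. Given the feedback, its size is Poisson conditioned on being at least 1 (when waiting after a singleton) or at least 2 (otherwise).

Give reward $1-\theta$ to a singleton and $-\theta$ to any other slot. Define a potential $\Phi_t$ by adding $g$ for each fresh group of size two, $u(n)$ for a collided head of size $n$, and $v(n)$ for a waiting head of size $n$. When a collided head splits, the expected reward plus the expected potential of its successors is
$$\Psi_{u,v}(n)=-\theta+2^{-n}\Big[v(n)+n\big(1+v(n-1)\big)+\sum_{k=2}^n\binom nk u(k)+g\binom n2\mathbf 1_{n\ge4}\Big].$$

We call a potential *valid* if $K_t-\theta t+\Phi_t$ has nonpositive expected increments given the feedback. Optional stopping then applies to every bounded $\tau$.

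**Table I. Parameters of the potentials**

| | $\theta$ | $g$ | $q(2)$ | $q(3)$ | $q(4)$ | $q(5)$ | $q(n)$, $n\ge6$ |
|---|---|---|---|---|---|---|---|
| (a) | 3/7 | .29 | .5 | .185 | .18 | .065 | 0 |
| (b) | 2/5 | .65 | .6 | .32 | .43 | .33 | .23 |
| (c) | any in [.454, .455] | 0 | .43 | .1 | 0 | 0 | 0 |

**Lemma 5.** *Put $\hat q(1)=1-\theta$ and $\hat q(n)=(q(n)-\theta)^+$ for $n\ge2$, and let*
$$G(x)=p_1(x)+\sum_{n\ge2}q(n)p_n(x)-\theta .$$
*Every row of Table I satisfies $\Psi_{q,\hat q}\le q$. In rows (a) and (b), the potential with $(u,v)=(q,\hat q)$ is valid, and $\mathbb E_x[K_\tau-\theta\tau]\le G(x)$ for every bounded $\tau$. In row (c), $G(x)<0$ for $x\ge2$.*

*Proof.* For $n\le6$, the first inequality follows by substitution. For $n\ge7$, with $\bar q=\max_{k\ge3}q(k)$,
$$\Psi_{q,\hat q}(n)\le\bar q-\theta+2^{-n}\Big[n+(q(2)-\bar q+g)\binom n2\Big].\tag{2}$$
The right side decreases in $n$ and is below $q(7)$ at $n=7$.

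This handles collided heads, and the definition of $\hat q$ handles waiting ones. A fresh group of mean $x$ requires $\phi(x):=e^x(gp_2(x)-G(x))\ge0$. In rows (a) and (b), the power series of $\phi$ shows that $\phi''>0.2$ on $[0,\infty)$. For (b), this uses $0.08-0.015x+0.07x^2/6>0$. Both rows also give $\phi(1.2)>0.0015$ and $|\phi'(1.2)|<0.02$. Hence $\phi>0.0015-0.02^2/0.4>0$.

Since $\Phi\ge0$, optional stopping from slot 1 gives the bound $G(x)$. In row (c), for $x\ge2$,
$$G(x)\le0.271+0.43\cdot0.271+0.1\cdot0.225-0.454<0 .\qquad∎$$

## IV. Average AoI Characterization

**Theorem 1.** *For every fixed $\lambda>0$, $\ \lim_{U\to\infty}\Delta^*/U=1/S(\lambda)$.*

*Proof.* Lemma 4 gives the upper bound. The lower bound takes three steps.

*Step 1: (1) has a bounded solution for every $\theta>\max\{S(\lambda),c_0\}$.* Define $h_1(\ell)=p_1(\lambda\ell)-\theta$ and
$$h_{k+1}(\ell)=\sup_{\tau\text{ bounded}}\mathbb E_{\lambda\ell}\big[K_\tau-\theta\tau+h_k(\tau)\mathbf 1_{\tau\ge2}\big].$$
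Thus $h_k(\ell)$ is the best expected reward from state $\ell$ up to and including the first one-slot CRI, using at most $k$ CRIs. It is nondecreasing in $k$ and at least $-\theta$. Since $\theta>S(\lambda)$, we have $h_k(1)\le0$.

From state 1, the deadline $\ell\ge2$ is reached with some probability $\alpha_\ell>0$. Therefore
$$0\ge h_{k+1}(1)\ge\alpha_\ell h_k(\ell)-\theta(\ell+1),$$
so $h_k(\ell)$ is bounded in $k$ for each $\ell$.

For a bound uniform in $\ell$, take $\theta'\in(c_0,\theta)$. By Lemma 2, choose $m$ with $(\theta-\theta')m\ge1+\sup_x\mathbb E_x[Y_{\theta'}]$. Use $K_\tau-\theta\tau\le Y_{\theta'}-(\theta-\theta')\tau$, and distinguish $\tau\le m$ from $\tau>m$. This gives
$$\sup_\ell h_{k+1}(\ell)\le\max\{C,\ \sup_\ell h_k(\ell)-1\}$$
with $C$ independent of $k$. Hence $b_1=0$ and $b_\ell=\lim_kh_k(\ell)$, $\ell\ge2$, define a bounded solution of (1).

*Step 2: $S(\lambda)\ge\min\{\lambda,c_0\}$.* Fix $0<s<\min\{\lambda,c_0\}$ and choose $y$ with $y>s(\Lambda(y)+1)$. For large $d$, use the deadline $L=\lfloor2^dy/\lambda\rfloor$.

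To bound the loss in a CRI, add dummy contenders until their total mean is $2^dy$. This can only delay the real ones. Divide $[0,1)$ into $2^d$ cells and put $j=\lfloor sL/y\rfloor$. The first $j$ cells have at most $j+d$ proper ancestors. They are therefore resolved within $j+d$ slots plus the sum of $j$ i.i.d. tree lengths of mean $\Lambda(y)$. For large $d$, this total has mean at most $(1-\eta)L$, for some fixed $\eta>0$. The other cells contain a Poisson number of packets with mean $(\lambda-s)L+O(1)$.

By the sixth-moment inequality, at most $(\lambda-s+\varepsilon)L$ packets are dropped, except with probability $O(L^{-3})$. By Cauchy–Schwarz, the exceptional event contributes $o(1)$ expected losses per CRI. Losses occur only in CRIs of length $L$, so the throughput is at least $s-\varepsilon-o(1)$. The CRI lengths form a finite chain that returns to state 1, and capping completes the step.

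*Step 3.* If $\lambda\ge c_0$, Step 2 gives $S(\lambda)\ge c_0$. Step 1 and Lemma 3 then prove the lower bound. If $\lambda<c_0$, Step 2 gives $S(\lambda)\ge\lambda$. Here the elementary bound $\Delta\ge1/\rho-1$ suffices, which holds because the receiver is never fresher than the source (cf. [8]). ∎

### A. Improving on deadlines

Let *idle-stop* be the stopping time that ends a CRI at its first idle slot, or at the second of two consecutive singletons. As usual, a singleton in slot 1 also ends the CRI. Define the *flush rule* as follows:

- After a CRI of one or two slots, use idle-stop.
- After any longer CRI, stop after one slot, whatever its outcome.

**Theorem 2.** *At $\lambda=1$, the flush rule with a sufficiently large fixed cap has $\limsup_U\Delta/U<2.46$. At the same load, every choice of deadlines $L_m(U)\in\{1,2,\dots,\infty\}$ has $\liminf_U\Delta/U\ge5/2$.*

*Proof.* Under idle-stop with $n$ contenders, let $k_n$ be the mean number of deliveries and $t_n$ the mean number of slots after the first. Then $k_1=1$, $t_1=0$, and for $n\ge2$,
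$$k_n=2^{-n}\Big[n(1+k_{n-1})+\sum_{j=2}^n\binom njk_j\Big],\qquad t_n=1+2^{-n}\Big[n(1+t_{n-1})+\sum_{j=2}^n\binom njt_j\Big].\tag{3}$$

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $k_n$ | 4/3 | 11/7 | 172/105 | 1.62673 | 1.61144 | 1.60673 | 1.60755 |
| $t_n$ | 2 | 23/7 | 136/35 | 4.15207 | 4.34643 | 4.53578 | 4.71682 |

For larger $n$ we use $k_n\ge0$ and $t_n\le n+1$. The latter follows by induction from (3), since $(n^2-n-1)2^{-n}\le n/2-1$ for $n\ge4$. Put
$$\bar K(x)=\sum_{n\ge1}k_np_n(x),\qquad\bar L(x)=1+\sum_{n\ge2}t_np_n(x).$$

Let $f_t(x)$ be the probability that idle-stop lasts $t$ slots. With $z=x/2$,
$$f_2(x)=p_0(z)[1-p_0(z)-p_1(z)],\quad f_3(x)=p_1(z)^2+f_2(z),\quad f_4(x)=f_3(z)+p_1(z)f_2(z).$$
Including the flush that it may trigger, such a CRI has mean deliveries $J$ and mean length $I$ given by
$$J(x)=\bar K(x)+\sum_{t\ge3}f_t(x)p_1(\lambda t),\qquad I(x)=\bar L(x)+1-p_0(x)-p_1(x)-f_2(x).$$
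An uncapped cycle visits state 2 on average $r=f_2(\lambda)/(1-f_2(2\lambda))$ times. Therefore
$$\mathbb E[K_c]=J(\lambda)+rJ(2\lambda),\qquad\mathbb E[L_c]=I(\lambda)+rI(2\lambda).\tag{4}$$
At $\lambda=1$, keeping only $t=3,4$ in $J$ gives
$$J(1)>0.7610,\quad J(2)>1.185,\quad I(1)<1.8539,\quad I(2)<3.207,\quad 0.0606<r<0.06061 .$$
Thus $\mathbb E[L_c]/\mathbb E[K_c]<2.0483/0.8328<2.46$, and Lemma 4 applies.

For deadlines, we apply Remark 1 with $\theta=2/5$.

*Case $L_m\ge5$.* The CRI lengths are 1, 3, or at least 5. Length 1 has probability $p_0+p_1$, and length 3 has probability $p_2/2$. Take $b_1=0.6$, $b_3=0.3$, and $b_\ell=0$ otherwise. By row (b) of Lemma 5, the left side of (1) is at most
$$-0.17+0.37p_0+1.37p_1+0.52p_2+0.09p_3+0.2p_4+0.1p_5,$$
evaluated at $x=\ell$. This is below $0.575$ at $x=1$, below $0.234$ at $x=3$, and below $-0.012$ at $x=5$. It decreases for $x\ge5$, so (1) holds.

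*Case $L_m\le4$.* The probabilities of a singleton in slots 1 to 4 are
$$s_1(x)=p_1(x),\qquad s_2(x)=p_1(z)(1-p_0(z)),$$
$$s_3(x)=p_1(z)^2+s_2(z),\qquad s_4(x)=s_3(z)+(p_0(z)+p_1(z))s_2(z).$$
For $L_m=1$, take $b=0$ and use $1/e<2/5$. For $L_m=2,3,4$, these formulas show that $\mathbb E_\ell[K_\tau-0.4\tau]$ is below $0.033$ at $\ell=1$ and below $-0.13$ at every other reachable $\ell$. Hence (1) holds with $b_1=0.2$ and all other $b_\ell=0$. ∎

### B. A lower bound for all loads

**Theorem 3.** *For every fixed $\lambda>0$, $\ \lim_U\Delta^*/U\ge7/3$.*

*Proof.* We verify (1) for $\theta=3/7$, with $b_\ell=0$ for $\ell\ge4$ and with $b_1,b_2,b_3$ from Table II. Throughout, $q$ and $g$ come from row (a) of Table I.

**Table II. Solutions of (1), with $w$ and $M_\ell$ rounded upward**

| Range of $\lambda$ | $b_1,b_2,b_3$ | $\alpha,\beta$ | $w(2),\dots,w(6)$ | Mode of $F$ | $M_1,M_2,M_3,M_4$ |
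|---|---|---|---|---|---|
| (0, .68] | −.12, 0, 0 | not used | .5, .185, .18, .065, 0 | 1.55 | −.1218, −.0024, −.0024, −.0024 |
| [.68, .75] | .06, .13, .09 | .505, .205 | .561, .227, .225, .103, .001 | 1.35 | .0589, .1237, .0791, −.0055 |
| [.75, .80] | .15, .20, .11 | .510, .215 | .590, .265, .252, .123, .016 | 1.28 | .1493, .1849, .1053, −.0022 |
| [.80, .88] | .23, .23, .12 | .513, .230 | .603, .283, .267, .137, .030 | 1.20 | .2290, .2274, .1193, −.0049 |
| [.88, ∞) | .30, .25, .11 | .510, .250 | .603, .294, .278, .150, .045 | 1.13 | .2970, .2464, .1052, −.0243 |

If $\tau\equiv1$, the left side of (1) equals $F_0(x)=b_1-\theta+p_1(x)$ at $x=\lambda\ell$. Every other stopping time continues after an initial collision. For these, we claim the bound
$$F(x)=-\theta+b_1p_0(x)+(1+b_1)p_1(x)+\sum_{n=2}^6w(n)p_n(x).\tag{5}$$
In the first row, this is Lemma 5. In the other rows, we keep the potential $(q,\hat q)$ from slot 4 onward and modify it after slots 2 and 3, so that $\Phi_t\ge b_t$. No fresh group transmits before slot 5.

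*After slot 3*, use $u_3(n)=\max\{b_3,q(n)\}$, $v_3(1)=1-\theta$, and $v_3(n)=b_3$ for $n\ge2$. If the tree has just been completed, use the potential $b_3$. Since $b_3\ge1/14=q(2)-\theta$, these values dominate $(q,\hat q)$. The step to slot 4 is therefore valid.

*After slot 2*, use $u_2(2)=\alpha$, $u_2(n)=\beta$ for $n\ge3$, $v_2(1)=1-\theta+b_3$, and $v_2(n)=b_2$ for $n\ge2$. All these values are at least $b_2$. The step to slot 3 is valid for waiting heads because $u_3(n)-\theta\le1/14\le b_2$. For collided heads, $\Psi_{u_3,v_3}(n)$ is at most
$$0.4822+\tfrac14b_3,\qquad0.1571+\tfrac12b_3,\qquad0.1752+\tfrac5{16}b_3$$
for $n=2,3,4$, respectively. For $n\ge5$, the right side of (2) bounds it by $0.102$. In each case it is at most $u_2(n)$.

The expected remaining reward after the initial collision, including $b_\tau$, is thus at most the conditional mean of $\Psi_{u_2,v_2}(n)$. This function equals $5/14+(b_2+2b_3+\alpha)/4$ at $n=2$. For $n\ge3$, it equals
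$$\beta-\theta+2^{-n}\Big[n-(n+1)(\beta-b_2)+(\alpha-\beta+g\mathbf 1_{n\ge4})\binom n2\Big].$$
It is at most the listed $w(n)$ for $n\le6$, and negative for $n\ge7$. This proves (5).

Let $\lambda_-$ be the left endpoint of a row's range. Let $M_1$ be the supremum of $\max\{F,F_0\}$ over that range. For $\ell=2,3,4$, let $M_\ell$ be its supremum over $x\ge\ell\lambda_-$.

The sequence $1+b_1,w(2),\dots,w(6),0$ is nonincreasing. Hence $e^xF'(x)$ is decreasing and $F$ is unimodal. The function $F_0$ is unimodal with mode 1. Each supremum is therefore attained at an endpoint or a mode, which gives the last column of Table II. In every row, $M_\ell\le b_\ell$ for $\ell=1,\dots,4$. Thus (1) holds for all $\ell$, and Lemma 3 applies. ∎

### C. The exact limit with admission control

**Theorem 4.** *Let $\theta^*=\max_{x>0}\bar K(x)/\bar L(x)$, and let $x^*$ be a maximizer. Then $0.454<\theta^*<0.455$ and $x^*\le2$. For every fixed $\lambda>0$,*
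$$\liminf_U\Delta^*_{\rm a}/U\ge1/\theta^* .$$
*For $\lambda\ge x^*$, the limit exists and equals $1/\theta^*$. It is approached by idle-stop with a mean of $x^*$ admitted contenders and a large deadline.*

*Proof.* For $\theta\in[0.454,0.455]$, put $a(n)=k_n-\theta t_n$ and take $q$ from row (c) of Table I. By (3),
$$a(n)=-\theta+2^{-n}\Big[n(1+a(n-1)-\theta)+\sum_{j=2}^n\binom nja(j)\Big].\tag{6}$$
Comparison with $\Psi_{q,\hat q}\le q$ gives $a(n)\le q(n)$ for $n\ge2$, by induction. In particular, $a(n)\le0$ for $n\ge4$, and $\bar K(x)-\theta\bar L(x)\le G(x)<0$ for $x\ge2$. Since $\bar K(1.2)/\bar L(1.2)>0.454$ and $\bar K(0)=0$, the maximum is attained in $(0,2]$.

At $\theta=0.455$, the function
$$\phi(x)=\theta e^x-x-\sum_{n=2}^6a(n)x^n/n!$$
is convex and is at most $e^x(\theta\bar L(x)-\bar K(x))$. It satisfies $\phi'(1.1)<0<\phi'(1.2)<0.016$ and $\phi(1.2)>0.002$. So $\phi>0$, and $\theta^*<0.455$.

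Now set $\theta=\theta^*$ and $g=0$. Let the potential of a head of size $n$ depend on its mean $y$:

- A collided head has potential $a(n)$ if $y\le2$, and $q(n)$ otherwise.
- A head waiting after a singleton has potential $a(n)-\theta$ if $y\le1$, and $\hat q(n)$ otherwise.
- A head waiting after an idle slot has potential 0.

This potential is valid. For collided heads, use (6) when $y\le2$, and use $a\le q$ with Lemma 5 otherwise. For waiting heads, use the definitions and $a(n)\le q(n)<\theta$ for $n\ge2$. A fresh group, or the initial group, has expected increment $\bar K(y)-\theta\bar L(y)\le0$ if $y\le2$, and $G(y)<0$ otherwise.

We also need $\mathbb E[\Phi_t\mid\text{feedback}]\ge0$. This amounts to
$$\sum_{n\ge2}a(n)p_n(y)\ge0\ \ (y\le2),\qquad\sum_{n\ge1}(a(n)-\theta)p_n(y)\ge0\ \ (y\le1).$$
Multiply the sums by $e^yy^{-3}$ and $e^yy^{-1}$, respectively. Both products decrease in $y$, so only the endpoints need checking. There the sums are
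$$\bar K(2)-p_1(2)-\theta(\bar L(2)-1)>0.09,\qquad\bar K(1)-\theta(\bar L(1)-e^{-1})>0.15 .$$
Optional stopping gives $\mathbb E_x[K_\tau-\theta^*\tau]\le0$ for all $x$ and all bounded $\tau$. Lemma 3 proves the lower bound.

For $\lambda\ge x^*$, choose $\pi=x^*/(U\Gamma_\ell)\le1$ and use idle-stop truncated at $m$ slots. The lengths and served sets of successive CRIs are then i.i.d. The proof of Lemma 4 applies with single CRIs as repetitions. Letting $m\to\infty$ gives $\bar L(x^*)/\bar K(x^*)=1/\theta^*$. ∎

**Remark 2.** Numerically, $x^*\approx1.19$ and $\theta^*\approx0.4546$. The classical clipped algorithm stops only after two consecutive singletons, and reaches about $0.449$ when no slots are skipped [15]. Idle-stop does better because an idle slot after a collision guarantees another collision. That slot costs $\theta^*$, whereas the group it uncovers is worth at most $0.43$.

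## V. Results and Discussion

Table III collects the bounds on $\Delta/U$ as $U\to\infty$.

**Table III. Normalized average AoI**

| Class of rules | Load | Best $\Delta/U$ |
|---|---|---|
| Deadlines [1] | $\lambda=1$ | at least 2.5 |
| All termination rules | $\lambda=1$, or optimized over $\lambda$ | between 7/3 and 2.46 |
| With admission control | $\lambda\ge x^*$, or optimized over $\lambda$ | exactly $1/\theta^*\approx2.20$ |

Consider also $\lambda=0.8$ and $L_m=2$, a configuration discussed in [1]. Its two-state chain has throughput just below $0.369$. Taking $b$ to be the relative values of this chain in Remark 1 shows that its normalized AoI is at least $2.71$. For the flush rule at this load, (4) gives $\mathbb E[K_c]>0.697$ and $\mathbb E[L_c]<1.720$. Its normalized AoI is therefore below $2.47$, a reduction of about 9%.

The gain comes from the gate. A long CRI produces a large set of contenders, which tends to produce another long CRI. A deadline limits this growth, but may leave the system at an inefficient size. A flush restores a small set of contenders at the cost of one slot.

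Theorem 1 also qualifies the trade-off between reliability and timeliness described in [1]. The ratio $S(\lambda)/\lambda$ is the supremum of the fraction of generated packets that a cycle delivers. To leading order, the best AoI is thus obtained by losing as few generated packets as possible. The delivery rate in [1] counts only packets that enter contention, so it omits those overwritten in the buffer during long CRIs.

Our lower bounds concern termination of the fair gated tree algorithm. They do not apply to protocols that skip slots and defer packets [13], [14], or whose users act on their own age. For example, age-based thinning reaches $e/2$ under frequent arrivals [8]. Theorems 3 and 4 show that termination cannot approach that value at any fixed load, even with random admission.

## VI. Conclusions

For large populations at fixed load, the minimum AoI over all termination rules for the gated Capetanakis algorithm is determined by a throughput stopping problem. The best normalized AoI over all loads lies between $7/3$ and $2.46$, and fixed deadlines are strictly suboptimal at unit load. With admission control, the best constant is exactly $1/\theta^*\approx2.20$. We have not determined the exact constant without admission control, nor the size of the corrections for finite populations.
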